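# Canonical Priors Give the Exact Range of Bayes Estimates under Moment Constraints in Classical Sampling Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reliability estimates are often computed from a prior of which only a few moments are known. We study the range of the posterior mean of a scalar parameter in a bounded interval, given $m\ge2$ prior moments that form an interior point of the moment space. The likelihood is either a Laguerre–Pólya function other than a polynomial of degree at most $m$, or a smooth positive function whose first $m+1$ Turán determinants do not vanish. This covers Poisson, exponential, normal and Student likelihoods, and binomial likelihoods with more than $m$ trials. We prove that each end of the range is attained by exactly one prior, and that this prior is a canonical representation in the sense of Markov and Krein. The canonical priors form one closed curve, independent of the data, on which the posterior mean has only one local maximum and one local minimum. As an application, we find the limit of the range for $n$ binomial trials and $m\sim\tau\sqrt n$ moments of a positive continuous density, when the observed frequency tends to a point of $(0,1)$. The limit is given by a theta function.

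## 1 Introduction

In probabilistic safety assessment, scarce plant data are combined with generic information by Bayes' theorem. The generic information seldom determines a prior distribution, and often amounts to a few moments. Golodnikov, Knopov, Pardalos and Uryasev [3] therefore proposed to report the largest and smallest Bayes estimates compatible with it, together with a probability interval valid for every compatible prior. They approximated these quantities by linear programs on refining grids. Two questions remain: which priors are extremal, and how many moments are needed before the choice of prior stops mattering?

Posterior ranges over moment classes are also studied in [1, 5, 14], and more recently in [2, 12, 16]. The general structural result is that priors with $m+1$ steps suffice for $m$ constraints [3, 16, 18]. This leaves a nonconvex problem with $m+1$ free parameters, or a semi-infinite or conic program that must be solved again for each sample. More is known in special situations. Skibinsky [15] treats binomial sampling with as many moments as trials. Pinelis [13] obtains bounds on posterior means in exponential families from two moments and a bound on the support.

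The Markov–Krein theory [6, 8] gives explicit extremal distributions for integrands whose $(m+1)$th derivative has constant sign. It does not apply directly here, because high derivatives of a likelihood oscillate. Our main observation is that the Chebyshev property is restored when *two* functions, the likelihood $L(\omega)$ and $\omega L(\omega)$, are adjoined to the polynomials together. The condition for this is a Turán inequality, which the classical likelihoods satisfy.

We consider a scalar parameter in a bounded interval and $m\ge2$ power moments in the interior of the moment space. For the likelihoods specified in Section 3 we prove the following.

1. Each bound for the posterior mean is attained by a unique prior, which is canonical and has at most $\lfloor m/2\rfloor+2$ steps. For every $m$ it can be found by bisection in one variable (Theorem 4). The underlying description of the joint range of $\int L\,dH$ and $\int\omega L\,dH$ fails on some subinterval if the relevant Turán determinant changes sign (Theorem 5).
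2. The tail probabilities that define the robust probability interval are maximized within a two-parameter family (Theorem 7). For Laguerre–Pólya likelihoods there is also a reduction for higher posterior moments (Theorem 6).
3. In binomial sampling with limiting frequency in $(0,1)$ and moments of a positive continuous density, the range has a universal limit when $m/\sqrt n\to\tau\in(0,\infty)$. It is negligible relative to the sampling error exactly when $m/\sqrt n\to\infty$ (Theorem 8).

Quantile constraints and multi-dimensional parameters, which the numerical methods of [3] allow, are not treated.

## 2 Two examples

### 2.1 Two moments in binomial sampling

Let a failure probability $\omega\in[0,1]$ have prior mean $\mu$ and variance $\sigma^2\in(0,\mu(1-\mu))$. Put
$$t_1=\mu-\frac{\sigma^2}{1-\mu},\qquad t_2=\mu+\frac{\sigma^2}{\mu}.$$
Consider the priors with these moments and with support in
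$$\Big\{t,\ \mu+\frac{\sigma^2}{\mu-t}\Big\},\quad 0\le t\le t_1,\qquad\text{or}\qquad \{0,t,1\},\quad t_1\le t\le t_2. \tag{1}$$
The two families meet at their ends and form a closed curve. Theorem 4 shows that, whatever the sample, no other prior needs to be examined.

### 2.2 A likelihood that needs $m+1$ steps

No such reduction holds for arbitrary likelihoods. For $m\ge2$, take a prior $H_1$ with $m+1$ interior steps $x_0,\dots,x_m$, where $x_0$ is its mean. Put
$$R(\omega)=\prod_{i=0}^m(\omega-x_i)^2,\qquad L(\omega)=1-\varepsilon\,\frac{R(\omega)}{\omega-x_0}.$$
For small $\varepsilon>0$ the polynomial $L$ is positive on the parameter interval. Every $H$ with the same $m$ moments as $H_1$ satisfies
$$\int(\omega-x_0)L\,dH=-\varepsilon\int R\,dH\le0,$$
with equality only for $H=H_1$. Thus $H_1$ is the only prior that maximizes the posterior mean.

## 3 Problem statement

Fix a bounded interval $[a,b]$, an integer $m\ge2$, and an interior point $(\mu_1,\dots,\mu_m)$ of the moment space of $[a,b]$. Let $K$ be the set of probability distributions $H$ on $[a,b]$ with
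$$\int\omega^i\,dH(\omega)=\mu_i,\qquad i=1,\dots,m. \tag{2}$$
It is convex and weakly compact. The likelihood $L$ is continuous on $[a,b]$ and positive on $(a,b)$. We seek
$$c_*=\min_{H\in K}\delta(H),\qquad c^*=\max_{H\in K}\delta(H),\qquad \delta(H)=\frac{\int\omega L\,dH}{\int L\,dH}. \tag{3}$$

For a measure $H$, let $N(H)$ be the number of its support points, with points of $(a,b)$ counted twice and endpoints once. This is twice the index of [6].

**Definition 1.** A prior $H\in K$ is *canonical* if $N(H)\le m+2$. The set of canonical priors is denoted by $\mathcal C$.

We use the following classical facts.

**Theorem 1.**

(a) $K$ has more than one element, and $N(H)\ge m+1$ for all $H\in K$. A moment vector with two distinct representing distributions is interior.

(b) Every point of $(a,b)$ is a step of some canonical prior.

(c) Let $f$ be bounded and upper semi-continuous. There is a polynomial $q\ge f$ of degree at most $m$ such that every maximizer of $\int f\,dH$ over $K$ is concentrated on $\{q=f\}$.

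For (a) and (b) see [6, Chapter II]. For (c), the maximum is a concave function of the moment vector, so it has an affine majorant that touches it at the given interior point. Evaluating this majorant at point masses gives $q\ge f$, with $\int q\,dH=\int f\,dH$ for every maximizer.

By (a), no member of $K$ is concentrated on $\{a,b\}$. Hence the denominator in (3) is positive.

**Definition 2.** The *Laguerre–Pólya class* $\mathcal{LP}$ consists of the functions
$$C\omega^k e^{-\alpha\omega^2+\beta\omega}\prod_\nu(1-y_\nu\omega)e^{y_\nu\omega}, \tag{4}$$
where $k\ge0$ is an integer, all constants are real, $C\ne0$, $\alpha\ge0$ and $\sum y_\nu^2<\infty$. Equivalently, these are the nonzero locally uniform limits in $\mathbb C$ of real polynomials without nonreal zeros [9, Chapter VIII].

The *Turán determinants* of a smooth function $L$ are
$$\Delta_k=\ell_k^2-\ell_{k-1}\ell_{k+1},\qquad \ell_k=L^{(k)}/k!. \tag{5}$$

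We distinguish two kinds of likelihood.

**Case 1.** $L\in\mathcal{LP}$, and $L$ is not a polynomial of degree at most $m$.

**Case 2.** $L$ is positive and infinitely differentiable near $[a,b]$, and $\Delta_1,\dots,\Delta_{m+1}$ have no zeros in $[a,b]$.

Case 1 contains the binomial and negative binomial likelihoods $\omega^s(1-\omega)^{n-s}$ with $n>m$. It contains $\omega^se^{-T\omega}$, which arises from Poisson counts and from exponential lifetimes with or without right censoring. It also contains the likelihood of a normal mean with known variance. Examples of Case 2 are given in Theorem 3.

## 4 Zeros of the dual functions

Theorem 1(c) reduces the description of extremal priors to counting zeros of $q+PL$, where $q$ and $P$ are real polynomials. We first need a version, for entire functions, of de Gua's rule that a gap in the coefficients forces nonreal zeros.

For $r\ge1$, let $\mathcal F_r$ be the set of products $QM$, where $M\in\mathcal{LP}$ and $Q$ is a real polynomial of degree at most $2r-2$, possibly zero. Allowing degree $2r-1$ gives the same set, since a polynomial of odd degree has a real root.

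**Lemma.** The set $\mathcal F_r$ is closed under differentiation. If $g\in\mathcal F_r$, $x$ is real, $g(x)\ne0$ and $g(x+t)=g(x)+O(t^{2r+1})$, then $g$ is constant.

**Proof.** Let $f=QM$ with $f'\not\equiv0$, and let $M_\nu\to M$ be real polynomials without nonreal zeros. By Rolle's theorem, $(QM_\nu)'$ has at most $2r-2$ nonreal zeros for large $\nu$. Write it as $Q_\nu R_\nu$, where $R_\nu$ has no nonreal zeros and $Q_\nu$ is real, of degree at most $2r-2$, with coefficient norm one. Along a subsequence, $Q_\nu\to\tilde Q\ne0$. Then $R_\nu$ converges uniformly on every circle avoiding the zeros of $\tilde Q$, and hence on compact sets. Thus $f'\in\mathcal F_r$.

For the second assertion, write
$$g(x+t)=g(x)\,e^{-\alpha t^2+\beta t}\prod_\nu(1-y_\nu t)e^{y_\nu t}.$$
Here $\alpha\ge0$, all $y_\nu$ are nonzero, and at most $2r-2$ of them are nonreal, in conjugate pairs. The Taylor coefficients of $\log(g(x+t)/g(x))$ of orders $2,\dots,2r$ vanish. Therefore
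$$\sum_\nu y_\nu^2=-2\alpha,\qquad \sum_\nu y_\nu^k=0\quad(3\le k\le2r). \tag{6}$$

Put $R(y)=y^2\prod(y-y_\nu)$, with the product over the nonreal $y_\nu$. This polynomial has degree at most $2r$ and is positive at every real $y\ne0$. Its coefficient $\rho$ of $y^2$ is positive. By (6),
$$\sum_{y_\nu\ \mathrm{real}}R(y_\nu)=\sum_\nu R(y_\nu)=-2\alpha\rho\le0.$$
So there are no real $y_\nu$, and $\alpha=0$.

Hence $g(x+t)=e^{\gamma t}Q(t)$ with $\deg Q\le2r-2$. The polynomial $Q'+\gamma Q$ vanishes to order $2r$ at the origin, so it is zero. Thus $g'\equiv0$. $\diamond$

Put $I=\{\omega\in[a,b]:L(\omega)>0\}$. For a polynomial $q$, let $e(q)$ be the number of endpoints at which both $q$ and $L$ vanish.

**Theorem 2.** Assume that

1. Case 1 holds and $r\ge1$, or Case 2 holds and $r=1$;
2. $q$ and $P$ are real polynomials, not both zero, with $\deg q\le m$ and $\deg P\le2r-1$.

Then:

(a) If $q\ne0$, the function $(q/L)^{(2r)}$ has at most $m-e(q)$ zeros in $I$, counted with multiplicity.

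(b) The function $q+PL$ has at most $m+2r$ zeros in $[a,b]$. Interior zeros are counted with multiplicity, and endpoints once.

**Proof.** Let $q\neq0$ and $e=e(q)$. Cancel from $q$ and $L$ one factor $\omega-a$ or $b-\omega$ for each of these $e$ endpoints. This gives $q/L=q_1/L_1$ with $\deg q_1\le m-e$. In Case 2 we have $e=0$.

We use Pólya's criterion [6, Chapter XI]: if the Wronskians of $v_0,\dots,v_j$ have no zeros in an interval for $j=0,\dots,d$, then every nontrivial combination of $v_0,\dots,v_d$ has at most $d$ zeros there, counted with multiplicity. To prove (a), it suffices to check the hypothesis on $I$ for $v_i=(\omega^i/L_1)^{(2r)}$ and $d=m-e$.

Suppose the Wronskian of $v_0,\dots,v_j$ vanishes at $x\in I$. Then some polynomial $Q\ne0$ of degree at most $j$ satisfies $(Q/L_1)^{(2r)}=O((\omega-x)^{j+1})$. Let $P_1$ be the Taylor polynomial of $Q/L_1$ at $x$ of order $2r-1$. We obtain
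$$P_1L_1=Q+O\big((\omega-x)^{j+2r+1}\big). \tag{7}$$
In particular, $P_1\ne0$.

In Case 2, write $P_1=\alpha+\beta(\omega-x)$. The coefficients of orders $j+1$ and $j+2$ in (7) give
$$\alpha\ell_{j+1}(x)+\beta\ell_j(x)=0,\qquad \alpha\ell_{j+2}(x)+\beta\ell_{j+1}(x)=0.$$
Hence $\Delta_{j+1}(x)=0$, a contradiction.

In Case 1, let $g$ be the derivative of $P_1L_1$ of order $\deg Q$. Then $g\in\mathcal F_r$, and (7) shows that $g$ satisfies the hypotheses of the Lemma. So $g$ is constant. It follows that $L_1$ is a polynomial of degree at most $m-e$, and $L$ is one of degree at most $m$. This is again a contradiction, and (a) is proved.

If $q\ne0$, then (a) and Rolle's theorem show that $q/L+P$ has at most $m-e+2r$ zeros in $I$. In $[a,b]\setminus I$ the function $q+PL$ has exactly $e$ zeros. If $q=0$, the total count is at most $2r+1\le m+2r$. This proves (b). $\diamond$

For a Gaussian $L$, these Wronskians reduce to Wronskians of an even number of consecutive Hermite polynomials. Their nonvanishing is a special case of a theorem of Karlin and Szegő [7].

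The next result covers moments of the log-odds, moments of the logarithm of a failure rate, and the Student likelihood.

**Theorem 3.** All $\Delta_k$, $k\ge1$, are positive on the real line for each of the following likelihoods:

1. $e^{s\omega}(1+e^\omega)^{-n}$, with $n\ge1$ and $0\le s\le n$;
2. $\exp(s\omega-ne^\omega)$, with $n>0$ and $s\ge0$;
3. $(1+(\omega-x)^2/\sigma^2)^{-\lambda}$, with $\lambda>1/2$.

So Case 2 holds for them, for every $m$ and every $[a,b]$.

**Proof.** Since
$$k!\,(k+1)!\,\Delta_k=(L^{(k)})^2+k\big[(L^{(k)})^2-L^{(k-1)}L^{(k+1)}\big], \tag{8}$$
it suffices in the first two models to show that the bracket is positive.

Put $u=e^\omega/(1+e^\omega)$ and $V(u)=u(1-u)$ in the first model. Put $u=e^\omega$ and $V(u)=u$ in the second. In both, $u'=V(u)>0$ and $L^{(k)}=P_k(u)L$, where
$$P_{k+1}=VP_k'+(s-nu)P_k,\qquad \deg P_k\le k.$$

Suppose first that $s>0$, and also $s<n$ in the first model. Then $L$ and all its derivatives tend to zero at $\pm\infty$, so $L^{(k)}$ has at least $k$ distinct real zeros. Hence the nonzero polynomial $P_k$ has $k$ simple roots $u_i$, with $V(u_i)>0$. Consequently,
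$$\frac{d}{du}\frac{P_{k+1}}{P_k}=-n+\frac{kV''}{2}-\sum_{i=1}^k\frac{V(u_i)}{(u-u_i)^2}<0.$$
This gives $(L^{(k+1)})^2>L^{(k)}L^{(k+2)}$ away from the zeros of $L^{(k)}$. At those zeros the inequality holds because they are simple.

If $s=0$, the bracket is positive for $k=1$ because $(\log L)''<0$. For larger $k$, note that $-L'/n$ is a function of the form already treated. The case $s=n$ of the first model follows by reflection.

In the third model we may take $x=0$ and $\sigma=1$. Put $\rho=\sqrt{1+\omega^2}$. The generating function of the Gegenbauer polynomials gives
$$\ell_k=\rho^{-2\lambda-k}A_kg_k,\qquad A_k=C_k^\lambda(1),\qquad g_k=C_k^\lambda(-\omega/\rho)/A_k.$$
Turán's inequality for these polynomials [17] states that $g_k^2\ge g_{k-1}g_{k+1}$. Also $A_k^2>A_{k-1}A_{k+1}$, because $A_k/A_{k-1}=1+(2\lambda-1)/k$. Hence $\Delta_k>0$ where $g_k\ne0$. Where $g_k=0$, the three-term recurrence gives $g_{k-1}g_{k+1}<0$, with the same conclusion. $\diamond$

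## 5 Optimization of the posterior mean under fixed moments

Let $[v_-,v_+]$ be the range of the $(m+1)$th moment over $K$. Among priors in $K$ for which this moment equals $v$, let $H_v^-$ minimize and $H_v^+$ maximize the $(m+2)$th moment.

For $v_-<v<v_+$ these are the principal representations of $(\mu_1,\dots,\mu_m,v)$. They are the Gauss and Lobatto quadrature rules when $m$ is even, and the two Radau rules when $m$ is odd. Each is obtained from a tridiagonal eigenvalue problem [4]. The two arcs $v\mapsto H_v^\pm$ meet at $v_\pm$ and together form $\mathcal C$. Step 2 below recovers this known fact.

**Algorithm.** Parametrize the closed curve $\mathcal C$ by following one arc and then the other. Evaluate $\delta$ at three equally spaced parameter values. As the first bracket, take the arc from one neighbour of the best point, through that point, to the other neighbour.

At each iteration, evaluate $\delta$ at the midpoints of the two halves of the bracket. Choose the best of the three inner points. Its two neighbours bound the new bracket, which is half as long. To compute $c_*$, use $-\delta$.

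Define
$$\Phi(H)=\Big(\int L\,dH,\ \int\omega L\,dH\Big),\qquad S=\Phi(K).$$

**Theorem 4.** Assume that

1. $m\ge2$ and $(\mu_1,\dots,\mu_m)$ is an interior point of the moment space of $[a,b]$;
2. the likelihood belongs to Case 1 or Case 2.

Then:

(a) $S$ is a strictly convex compact set with nonempty interior. The map $\Phi$ is a homeomorphism of $\mathcal C$ onto $\partial S$, and it sends every other prior in $K$ to the interior of $S$.

(b) Each of $c_*$ and $c^*$ is attained by exactly one prior, and
$$c_*=\min_{v,\pm}\delta(H_v^\pm),\qquad c^*=\max_{v,\pm}\delta(H_v^\pm). \tag{9}$$
The function $\delta$ is strictly monotone on each of the two arcs of $\mathcal C$ joining these two priors.

(c) Every bracket of the Algorithm contains the extremal prior.

**Proof.** Call a pair of smooth functions $(f_1,f_2)$ *regular* if $q+\alpha f_1+\beta f_2$ has at most $m+2$ zeros whenever $\deg q\le m$ and $(\alpha,\beta)\ne(0,0)$. Zeros are counted as in Theorem 2(b). By that theorem, $(L,\omega L)$ is regular. So is $(\omega^{m+1},\omega^{m+2})$.

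*Step 1.* For a regular pair, let $\Phi_f(H)=(\int f_1\,dH,\int f_2\,dH)$ and $S_f=\Phi_f(K)$. Take $f=\alpha f_1+\beta f_2$ with $(\alpha,\beta)\ne(0,0)$, and take $q\ge f$ from Theorem 1(c).

Interior zeros of $q-f$ are at least double. Hence every maximizer of $\int f\,dH$ is canonical. Moreover, all maximizers are supported on one set of at most $\lfloor m/2\rfloor+2\le m+1$ points. The total mass and the moments determine the masses on such a set, so the maximizer is unique.

Since $K$ has more than one element, $S_f$ is not contained in a line. Each supporting line meets $S_f$ in one point. Each boundary point has exactly one preimage, and this preimage is canonical. Thus $\Phi_f^{-1}(\partial S_f)$ is a compact subset of $\mathcal C$, mapped continuously and bijectively onto $\partial S_f$. It is therefore homeomorphic to a circle.

*Step 2.* For the pair $(\omega^{m+1},\omega^{m+2})$, this subset is all of $\mathcal C$. To see this, let $H$ be canonical. Multiply the factors $(\omega-x)^2$ over its interior steps, and include $\omega-a$ or $b-\omega$ for each step at an endpoint. The product is nonnegative on $[a,b]$, has zero integral under $H$, and has degree $N(H)\in\{m+1,m+2\}$. So $H$ minimizes a nonzero linear form in the next two moments, and its image lies on the boundary.

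Consequently $\mathcal C$ is homeomorphic to a circle. The arcs $H_v^\pm$ correspond to the upper and lower boundaries of this convex set.

*Step 3.* For any other regular pair, Step 1 gives a subset of $\mathcal C$ homeomorphic to a circle. A proper subset of a circle embeds in a line, so it cannot be homeomorphic to a circle. Hence this subset is $\mathcal C$, which proves (a).

*Step 4.* The set $S$ lies in the open right half-plane, and $\delta(H)$ is the slope of the ray through $\Phi(H)$. The rays of slopes $c_*$ and $c^*$ support $S$. This gives uniqueness and (9).

Every ray of intermediate slope meets $\partial S$ exactly twice. By continuity it meets both arcs between the two supporting points, and so it meets each of them once. Thus $\delta$ is continuous and injective on each arc, which proves (b).

*Step 5.* The value at the centre of a bracket is at least the values at its two ends. By (b), unless the centre is the maximizer, $\delta$ increases strictly along some arc from the centre to the maximizer. If the maximizer were outside the bracket, this arc would pass through an end of the bracket. That is impossible, and (c) follows. $\diamond$

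The Turán condition is close to necessary for part (a).

**Theorem 5.** Assume that $L$ is positive and infinitely differentiable, and that $\Delta_{m+1}$ takes both signs in $(a,b)$. Then Theorem 4(a) fails for some subinterval and some interior moment vector on it.

**Proof.** By (8), the Wronskian of $1,\omega,\dots,\omega^m,L,\omega L$ is a positive multiple of $\Delta_{m+1}$. Consider the determinant of the values of these functions at $x_1<\dots<x_{m+3}$. When the points cluster at a point where the Wronskian is nonzero, the determinant has the sign of the Wronskian. So it takes both signs, and it vanishes for some choice of distinct points.

Hence a nonzero signed measure on at most $m+3$ points annihilates all these functions. Let $[a',b']$ be the convex hull of its support. Normalize its positive and negative parts to probability distributions $H_1$ and $H_2$. They have the same $m$ moments, which are interior by Theorem 1(a), and $\Phi(H_1)=\Phi(H_2)$. Relative to $[a',b']$,
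$$N(H_1)+N(H_2)\le2(m+3)-2.$$
So one of them is canonical, yet it shares its image with another prior. $\diamond$

**Remarks.**

1. Formula (9) also holds for binomial samples with $n\le m$. Then $\int L\,dH$ is fixed, and $\delta$ is an affine function of the $(m+1)$th moment.

2. Theorem 4 extends to unimodal priors with a given mode $M\in(a,b)$. By Khinchine's theorem these are the laws of $M+U(Z-M)$, with $U$ uniform on $[0,1]$ and independent of $Z\in[a,b]$. Define $\mathcal AF(z)=\int_0^1F(M+u(z-M))\,du$. This operator maps the polynomials of degree at most $m$ onto themselves, so (2) fixes $m$ moments of $Z$. Since $(z-M)\mathcal AF(z)=\int_M^zF$, Rolle's theorem shows that $\mathcal AF$ has no more zeros than $F$. Hence $(\mathcal AL,\mathcal A(\omega L))$ is regular. If the moments of $Z$ are interior, the proof above applies to the law of $Z$.

## 6 Optimization of posterior moments and probabilities

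**Theorem 6.** Assume Case 1 and let $r\ge1$. If $H\in K$ and $N(H)>m+2r$, then the vector of the first $2r-1$ posterior moments of $H$ is an interior point of its range over $K$. In particular, every prior that maximizes or minimizes the posterior variance has $N(H)\le m+4$.

**Proof.** Suppose that $(\int\omega^jL\,dH)_{j=0}^{2r-1}$ is not interior to its range, which is convex. Then $H$ maximizes $\int PL\,dH$ for some nonzero $P$ of degree at most $2r-1$. Theorems 1(c) and 2(b) give $N(H)\le m+2r$, a contradiction.

Division of the other coordinates by the positive first one is an open map, which proves the first assertion. For the second, take $r=2$ and note that the variance is strictly increasing in the second moment. $\diamond$

**Theorem 7.** Assume Case 1 or Case 2. Let $E$ be a finite union of closed subintervals of $[a,b]$, with boundary $\partial E$ relative to $[a,b]$. Then the maximum over $K$ of the posterior probability of $E$ is attained by a prior whose restriction $H'$ to $[a,b]\setminus\partial E$ satisfies $N(H')\le m+2$.

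**Proof.** The maximum $c$ exists by upper semi-continuity. For $\varepsilon\ge0$ put
$$f_\varepsilon=(\mathbf 1_E-c+\varepsilon\omega)L.$$
Then $\max_K\int f_0\,dH=0$, which is the usual linearization (see [3, Theorem 10]). For $\varepsilon>0$, let $H_\varepsilon$ maximize $\int f_\varepsilon\,dH$, and take $q\ge f_\varepsilon$ from Theorem 1(c).

On $I$ define $\varphi=q/L-\varepsilon\omega$. Then $\varphi\ge\mathbf 1_E-c$, and the right side is locally constant off $\partial E$. So each point of $I\setminus\partial E$ at which $q=f_\varepsilon$ is a local minimum of $\varphi$ on $I$. If there is no such point, or if $q=0$, then $H_\varepsilon'$ is supported on $\{a,b\}$.

Otherwise take any $k\ge1$ such points, of which $k_0$ lie in $(a,b)$. The derivative $\varphi'$ vanishes at those $k_0$ points, and also between any two consecutive local minima. By Theorem 2(a) and Rolle's theorem,
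$$k_0+k-1\le m+1-e(q).$$
The contact points outside $I$ are the $e(q)$ endpoints. Hence $N(H_\varepsilon')\le m+2$ in all cases.

Let $\varepsilon\to0$ along a sequence for which the positions and masses of the steps converge. The limit $H\in K$ also satisfies $N(H')\le m+2$. Since $\int f_0\,dH_\varepsilon\ge-O(\varepsilon)$, upper semi-continuity gives $\int f_0\,dH\ge0$. So $H$ attains $c$. $\diamond$

The robust probability interval of [3] is determined by the largest posterior probabilities of $[a,t]$ and $[t,b]$, which are monotone in $t$. By Theorem 7, each is a maximum over two parameters. The first is the mass placed at $t$, which fixes the moments of the normalized remainder. The second selects a canonical representation of those moments. If they lie on the boundary of the moment space, the remainder is unique.

## 7 The number of moments needed in binomial sampling

For $\tau>0$ put $h=2\pi/\tau$ and
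$$\Psi_\tau(z)=\frac{\sum_{j\in\mathbb Z}(z+jh)\,e^{-(z+jh)^2/2}}{\sum_{j\in\mathbb Z}e^{-(z+jh)^2/2}},\qquad \Theta(\tau)=\max_z\Psi_\tau(z). \tag{10}$$
By Poisson summation,
$$\Psi_\tau(z)=\frac{2\tau\sum_{k\ge1}k\,e^{-k^2\tau^2/2}\sin k\tau z}{1+2\sum_{k\ge1}e^{-k^2\tau^2/2}\cos k\tau z}. \tag{11}$$
This function is odd, periodic and not identically zero. Thus $\Theta(\tau)>0$. Formula (11) also gives $\Theta(\tau)\sim2\tau e^{-\tau^2/2}$ as $\tau\to\infty$.

**Theorem 8.** Assume that

1. $L(\omega)=\omega^s(1-\omega)^{n-s}$ on $[0,1]$, with $n\to\infty$ and $s/n\to p\in(0,1)$;
2. $K$ is defined by the first $m=m_n\ge2$ moments of a fixed probability density $g$, which is positive almost everywhere, and continuous and positive near $p$.

Put $\sigma_n=\sqrt{p(1-p)/n}$. If $m/\sqrt n\to\tau\in(0,\infty)$, then
$$\frac{c^*-s/n}{\sigma_n}\to\Theta(\tau),\qquad \frac{c_*-s/n}{\sigma_n}\to-\Theta(\tau). \tag{12}$$
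For a general sequence $m_n$, we have $c^*-c_*=o(\sigma_n)$ if and only if $m_n/\sqrt n\to\infty$.

**Proof.** Let $m/\sqrt n\to\tau$. By Theorem 4, only canonical priors need to be considered. We show that near $p$ they resemble equally weighted lattices. The passage from kernel limits to the spacing of nodes follows the idea of [10].

*Step 1.* Let $H\in\mathcal C$ have interior steps $x_1,\dots,x_k$. Choose
$$w\in\{1,\ \omega,\ 1-\omega,\ \omega(1-\omega)\}$$
to vanish exactly at its endpoint steps. Then $2k+\deg w\in\{m+1,m+2\}$. So $k\sim m/2$, and the measures $w\,dH$ and $wg\,d\omega$ have the same moments up to order $2k-2$.

Let $\pi_j$ be the orthonormal polynomials for $wg$, and put $W_k(x,y)=\sum_{j<k}\pi_j(x)\pi_j(y)$. The square matrix with entries $\sqrt{w(x_i)H\{x_i\}}\,\pi_j(x_i)$ has orthonormal columns, and hence orthonormal rows. Therefore
$$H\{x_i\}=\frac1{w(x_i)W_k(x_i,x_i)},\qquad W_k(x_i,x_l)=0\quad(l\ne i). \tag{13}$$
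By counting degrees, the other interior steps are all the zeros of $W_k(x_i,\cdot)$.

*Step 2.* Fix a closed interval $J\subset(0,1)$ with $p$ in its interior, such that $g$ is continuous and positive near $J$. Put $d(x)=\pi\sqrt{x(1-x)}/k$.

The weight $wg$ is positive almost everywhere, and continuous and positive near $J$. For such a weight, Lubinsky's theorems [11, Theorems 1.1 and 2.1] state that
$$d(x)\,w(x)g(x)\,W_k\big(x,\,x+\xi d(x)\big)\to\frac{\sin\pi\xi}{\pi\xi}, \tag{14}$$
uniformly for $x\in J$ and bounded real $\xi$. There are only four choices of $w$, so the estimates below are uniform over $\mathcal C$.

The limit in (14) is positive on $(-1,1)$ and changes sign at $\pm1$. By (13), every step $x_i\in J$ has mass $(1+o(1))g(x_i)d(x_i)$. Its nearest neighbour on each side is at distance $(1+o(1))d(x_i)$.

There is a fixed polynomial below $\mathbf 1_J$ on $[0,1]$ with positive integral against $g$. So $H$ has a step in $J$ once $m$ is large. The steps then continue across $J$ with the spacing just found.

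*Step 3.* Put $z=(\omega-s/n)/\sigma_n$, and note that $d(p)/\sigma_n\to h$. In this scale, the steps in $J$ are separated by a positive constant, and one of them, $z_0$, lies in $[0,2h]$. Number the steps consecutively from any such $z_0$. For fixed $j$ we have $z_j-z_0-jh\to0$. The masses divided by $g(p)d(p)$ are bounded on $J$, and tend to $1$ for fixed $j$.

Taylor's formula gives $L(\omega)/L(s/n)\to e^{-z^2/2}$, uniformly for bounded $z$. Pinsker's inequality gives
$$L(\omega)/L(s/n)\le e^{-2n(\omega-s/n)^2}=e^{-2p(1-p)z^2}.$$
This bound dominates the sums over $J$. It also shows that the contribution from outside $J$ is exponentially small in $n$. Hence
$$\frac{\delta(H)-s/n}{\sigma_n}=\Psi_\tau(z_0)+o(1),$$
uniformly in $H\in\mathcal C$. By Theorem 1(b), every $z_0\in[0,2h]$ occurs for some canonical prior when $n$ is large. This proves (12).

Finally, the range can only shrink when moments are added. Compare $m_n$ with $\lfloor\tau\sqrt n\rfloor$ for fixed $\tau$. If $m_n/\sqrt n\to\infty$, the range is $o(\sigma_n)$ because $\Theta(\tau)\to0$. If $m_n/\sqrt n$ is bounded along a subsequence, it is not, because $\Theta(\tau)>0$. $\diamond$

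## 8 Numerical illustrations

Table 1 gives rounded values of $\Theta$, obtained from (10) and (11). They are the limiting worst-case deviations of the Bayes estimate from $s/n$, in standard errors. They depend on neither $g$ nor $p$.

*Table 1: Limiting half-width of the range of Bayes estimates.*

| $\tau=\lim m/\sqrt n$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\Theta(\tau)$ | 2.40 | 0.56 | 0.067 | 0.0027 |

Theorem 8 does not cover a bounded number of failures, but (9) does. Take the case studied in [3, Table 3], where $\mu=0.01$, $\sigma^2=10^{-4}$ and $n=220$. The curve (1) contains the prior with mass $1/2$ at each of $0$ and $0.02$. For $s=0$ this prior gives
$$\delta=\frac{0.02\cdot0.98^{220}}{1+0.98^{220}}\approx2.32\cdot10^{-4}.$$
For $s\ge1$ it gives $\delta=0.02$.

When $s=1$, the latter value is the exact upper bound. Under the probability measure $\omega\,dH/\mu_1$, the functions $\omega$ and $(1-\omega)^{n-1}$ have nonpositive covariance. Hence $\delta(H)\le\mu_2/\mu_1=0.02$.

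The grid computations in [3] report the lower bound $4.23\cdot10^{-4}$ for $s=0$ and the upper bound $1.28\cdot10^{-2}$ for $s=1$. The true range over priors on $[0,1]$ is therefore wider than the tabulated one. After one failure, the conservative estimate is about $3.2$ times the estimate $6.23\cdot10^{-3}$ given by the beta prior.
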